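# Sectorial Clustering of Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical clustering methods for directed dissimilarities that obey the axioms of value and transformation lie between two extremes. Reciprocal clustering misses communities that have no two-way links, and nonreciprocal clustering fuses communities that influence each other cyclically. This paper constructs a spectral method that avoids both defects, and proves that it is close to the best the axioms allow. *Sectorial clustering* joins nodes that carry a nearly reversible Markov chain. It is computed by semidefinite programming, and it satisfies a stronger axiom of value that forbids clusters in one-way networks of density at most $d$. Take any network with $n$ nodes and exchange the two dissimilarities of each pair at random. With high probability, sectorial clustering then joins every pair at least as early as every method that satisfies the axioms at density $C(d+\log n)$. No polynomial-time algorithm can achieve this on all networks unless P = NP. The method also recovers planted communities of arbitrary shape, against an adversary, at the optimal order of edge connectivity.

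## 1 Introduction

Asymmetric networks have been clustered in two largely separate ways. Spectral methods use random walks or Hermitian matrices (Pentney and Meilă 2005; Cucuringu et al. 2020) and are judged by whether they recover planted structure. Axiomatic methods, in the tradition of Kleinberg (2002) and Carlsson and Mémoli (2010), are judged by properties that hold on every input.

The axiomatic theory for asymmetric data is due to Carlsson, Mémoli, Ribeiro and Segarra (2016a). They call a method *admissible* if it satisfies an axiom of value and an axiom of transformation. They prove that every admissible method lies between reciprocal clustering, which follows two-way links, and nonreciprocal clustering, which follows directed cycles. Their theorem leaves open which method in this range should be used.

A simple example shows the difficulty. Take three large communities whose internal links have random directions, and let the first influence the second, the second the third, and the third the first. Reciprocal clustering returns singletons, and nonreciprocal clustering returns one block. The intermediate methods for which algorithms have been given combine these extremes, or look for short cycles or other fixed motifs (Carlsson et al. 2016b; Carlsson, Mémoli and Segarra 2021; see also Mémoli and Pinto 2020). Yet a highly connected community may contain no short cycle.

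To keep the three communities apart, we strengthen the axiom of value.

> *(A1$_d$) Sparse Axiom of Value.* No cluster forms at a resolution where no two nodes influence each other directly and every $k$ nodes span at most $dk$ links.

Together with the axiom of transformation, this requirement determines a new extremal method, which forms clusters as early as possible (Section 3). Its definition quantifies over all partitions of the network. The question is whether an efficient method can obey the same axioms and come close to it.

Section 4 introduces *sectorial clustering*. Reciprocal clusters are the maximal sets that carry an irreducible reversible Markov chain. Nonreciprocal clusters are those that carry any irreducible chain. Sectorial clustering interpolates by bounding the sector constant of the chain, a classical measure of irreversibility (Varadhan 1995).

The main result, Theorem 3 in Section 5, says that sectorial clustering is nearly extremal on every network whose asymmetry is unbiased. The comparison covers the whole dendrogram, and for $d\ge\log n$ it loses only an absolute constant factor in $d$. On worst-case networks, every efficient algorithm loses a factor $n^{1/2-\epsilon}$ unless P = NP (Section 5.1). Section 6 derives an exact recovery theorem for planted communities. It also compares sectorial clustering with all admissible methods, whether or not they satisfy the new axiom.

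The closest earlier ideas come from spectral graph theory. A small sector constant means that a directed Laplacian approximates its symmetrization in the sense of Cohen et al. (2017). Lau, Tung and Wang (2023) optimize over Eulerian reweightings to measure expansion. Jambulapati et al. (2024) and Peng et al. (2026) sparsify graphs that are already Eulerian, whereas here the directions are imposed at random and a suitable Eulerian weighting must be shown to exist. Cucuringu et al. (2020) approximately recover equal-sized Erdős–Rényi communities and allow noisy directions between them. Our recovery theorem needs consistent directions between communities, but it is exact, allows any sizes and shapes, and tolerates an adversary in the spirit of Feige and Kilian (2001).

Section 7 concludes. Longer proofs are collected in the Appendix (Section 8).

## 2 Preliminaries

A *network* is a pair $(X,A_X)$, where $X$ is a finite set and $A_X:X\times X\to\mathbb R_+$ vanishes exactly on the diagonal. A *hierarchical clustering method* $\mathcal H$ assigns to each network an ultrametric $u_X$ on $X$. The clusters at resolution $\delta$ are the classes of the relation $u_X(x,y)\le\delta$. The *height* of the dendrogram is $\max u_X$. A method is *admissible* if it satisfies the following axioms.

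> *(A1) Axiom of Value.* If $X=\{x,y\}$, then $u_X(x,y)=\max(A_X(x,y),A_X(y,x))$.

> *(A2) Axiom of Transformation.* If $\phi:X\to Y$ satisfies $A_Y(\phi(x),\phi(y))\le A_X(x,y)$ for all $x,y$, then $u_Y(\phi(x),\phi(y))\le u_X(x,y)$ for all $x,y$.

Throughout, $n=|X|\ge2$, logarithms are natural, and $C,C_0,C_1$ are sufficiently large absolute constants.

### 2.1 Influence graphs and quotients

The *influence graph* $G_X(\delta)$ is the digraph with a link $(x,y)$ whenever $x\ne y$ and $A_X(x,y)\le\delta$. The components formed by its two-way links are the clusters of the reciprocal ultrametric $u^{\rm R}_X$. Its strongly connected components are the clusters of the nonreciprocal ultrametric $u^{\rm NR}_X$.

**Theorem 1** (Carlsson et al. 2016a, Theorem 4). *Every admissible method satisfies $u_X^{\rm NR}\le u_X\le u_X^{\rm R}$.*

A map between digraphs is *link preserving* if it sends each link to a link or to a single node. The maps in (A2) are link preserving at every resolution. For a partition $P$ of the nodes of $G$, the *quotient* $G/P$ has the blocks as nodes. It has a link from one block to another whenever $G$ does.

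A digraph is *one-way* if it never contains both $(x,y)$ and $(y,x)$. For an integer $d\ge1$, it is *$d$-sparse* if every set of $k$ nodes spans at most $dk$ links.

## 3 Sparse Axiom of Value

Carlsson et al. (2016a, Theorem 2) show that (A1) and (A2) already forbid clusters when the influence graph is a transitive tournament. Cyclic patterns are not protected in this way, so we protect them explicitly.

> *(A1$_d$) Sparse Axiom of Value.* Axiom (A1) holds. Moreover, if $G_X(\delta)$ is one-way and $d$-sparse, then $u_X(x,y)>\delta$ for all $x\ne y$.

The axiom covers every directed cycle of length at least three and every tournament on at most $2d+1$ nodes. A method is *$d$-admissible* if it satisfies (A1$_d$) and (A2).

Call $P$ a *$d$-partition* of $G$ if $G/P$ is one-way and $d$-sparse. The graph $G$ itself may be dense, both inside and between the blocks. Define

$$u_X^{(d)}(x,y):=\min\{\delta\ge0:\ \text{no $d$-partition of $G_X(\delta)$ separates $x$ from $y$}\}.\tag{1}$$

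**Proposition 1.** *Equation (1) defines a $d$-admissible method. Every $d$-admissible method satisfies $u_X^{(d)}\le u_X\le u_X^{\rm R}$.*

*Proof.* Not being separated by any $d$-partition is an equivalence relation. It grows with $\delta$, and changes only at values of $A_X$. It is equality when there are no links, and has one class when all links are present. Thus (1) is an ultrametric.

The preimage of a $d$-partition under a link-preserving map is a $d$-partition, which gives (A2). Considering the partition into singletons gives (A1$_d$).

Now let a $d$-partition $P$ of $G_X(\delta)$ separate $x$ from $y$. Make $P$ a network by taking the least dissimilarity from one block to another. Its influence graph is $G_X(\delta)/P$, so a $d$-admissible method joins no two blocks at resolution $\delta$. Applying (A2) to the projection gives $u_X(x,y)>\delta$. This proves the lower bound. The upper bound is Theorem 1. ∎

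## 4 Sectorial clustering

A *circulation* in a digraph $G$ is a nonnegative weighting $w$ of its links with equal inflow and outflow at each node. It is a positive combination of at most $n^2$ unit flows around simple directed cycles. We call it *connected* if it is nonzero and its links of positive weight form a connected graph on the nodes they visit. Connected circulations are the stationary flows of irreducible continuous-time Markov chains that move along links of $G$.

For a complex function $f$ on the nodes, put

$$\mathcal E_w(f):=\sum_{x,y}w(x,y)\,\overline{f(x)}\,\big(f(x)-f(y)\big).$$

Because $w$ is balanced, adding a constant to $f$ does not change $\mathcal E_w(f)$, and

$$\operatorname{Re}\mathcal E_w(f)=\tfrac12\sum_{x,y}w(x,y)|f(x)-f(y)|^2,\qquad \operatorname{Im}\mathcal E_w(f)=-\sum_{x,y}w(x,y)\operatorname{Im}\big(\overline{f(x)}f(y)\big).\tag{2}$$

The *sector constant* $\sigma(w)$ is the least $\sigma\ge0$ such that

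$$|\operatorname{Im}\mathcal E_w(f)|\le\sigma\operatorname{Re}\mathcal E_w(f)\quad\text{for all } f.$$

Replacing $f$ by $\bar f$ reverses the imaginary part, so it suffices to check one sign. We use three elementary properties.

> *(S1) Sums.* Positive scaling preserves $\sigma$, and $\sigma(w+w')\le\max(\sigma(w),\sigma(w'))$. Each connected component of $w$ has sector constant at most $\sigma(w)$, as functions supported on that component show.

> *(S2) Images.* A link-preserving map $\phi$ pushes $w$ to a circulation $w'$, by adding weights and discarding collapsed links. Since $\mathcal E_{w'}(f)=\mathcal E_w(f\circ\phi)$, we have $\sigma(w')\le\sigma(w)$.

> *(S3) Cycles.* For the unit flow around a cycle of length $k$, the form $\mathcal E_w$ is diagonal in the Fourier basis, with eigenvalues $1-e^{2\pi ij/k}$. Hence $\sigma(w)=\cot(\pi/k)$.

**Definition 1.** Let $\kappa>0$. Two distinct nodes of $G$ lie in the same *$\kappa$-cluster* if some connected circulation with $\sigma(w)<\kappa$ visits both. By (S1) this defines a partition $\Pi_\kappa(G)$. *Sectorial clustering* $\mathcal H^\kappa$ outputs

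$$u^\kappa_X(x,y):=\min\{\delta\ge0:\ x\text{ and }y\text{ lie in the same $\kappa$-cluster of }G_X(\delta)\}.$$

By (2), $\sigma(w)=0$ exactly when $w$ is symmetric. Replacing the condition $\sigma(w)<\kappa$ by $\sigma(w)=0$ therefore gives reciprocal clustering. Replacing it by $\sigma(w)<\infty$ gives nonreciprocal clustering.

**Proposition 2.** *The method $\mathcal H^\kappa$ is valid and admissible. It is $d$-admissible if $\kappa\le1/(4\sqrt d)$.*

*Proof.* The partitions $\Pi_\kappa(G_X(\delta))$ are nested, and they lie between the reciprocal and nonreciprocal partitions. Hence $u_X^\kappa$ is an ultrametric and (A1) holds. By (S2), link-preserving maps send $\kappa$-clusters into $\kappa$-clusters, which gives (A2).

It remains to prove $\sigma(w)\ge1/(4\sqrt d)$ for every nonzero circulation in a one-way $d$-sparse digraph. Restrict to the nodes visited by $w$, and set

$$\omega(x,y)=w(x,y)-w(y,x),\qquad g(x)=\sum_y|\omega(x,y)|,\qquad R(x)=\sum_y\frac{\omega(x,y)^2}{g(y)}.$$

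Let $W$ be the total weight. As the graph is one-way, $g(x)$ is the total weight of the links at $x$, and $\sum_xg(x)=2W$.

By sparsity and Hall's theorem, each link can be assigned to one of its ends so that no node receives more than $d$ links. Let $o(y)$ be the weight assigned to $y$. Two applications of the Cauchy–Schwarz inequality give

$$\sum_xR(x)\ge\sum_y\frac{o(y)^2}{d\,g(y)}\ge\frac{W}{2d}.$$

Some node $x$ therefore has $a:=\sqrt{R(x)/g(x)}\ge1/(2\sqrt d)$. Take $f(x)=a$, and $f(y)=i\,\omega(x,y)/g(y)$ for $y\ne x$. By (2),

$$|\operatorname{Im}\mathcal E_w(f)|=aR(x),\qquad \operatorname{Re}\mathcal E_w(f)\le\sum_yg(y)|f(y)|^2=2R(x).$$

Thus $\sigma(w)\ge a/2\ge1/(4\sqrt d)$. ∎

Call a digraph *scattered* if all its $\kappa$-clusters are singletons. The next proposition lets us find clusters by successive contraction.

**Proposition 3.** *Let $P$ refine $\Pi_\kappa(G)$. Two nodes share a $\kappa$-cluster of $G$ if and only if their blocks share a $\kappa$-cluster of $G/P$. In particular, $G/\Pi_\kappa(G)$ is scattered.*

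*Proof.* The maps $G\to G/P\to G/\Pi_\kappa(G)$ preserve links, so it suffices to prove the last statement. Suppose that $w$ is a connected circulation in $G/\Pi_\kappa(G)$ with $\sigma(w)<\kappa$. Let $Y$ be the union of the clusters it visits.

By (S1), each nonsingleton cluster is the node set of a connected circulation with sector constant below $\kappa$. Let $w_0$ be the sum of these circulations over the clusters in $Y$. Clusters are strongly connected, so each cycle of $w$ lifts to a closed walk in $Y$. This gives a circulation $w_1$ in $G$ that pushes forward to $w$.

Choose $\kappa'$ with $\max(\sigma(w),\sigma(w_0))<\kappa'<\kappa$. On functions on $Y$ modulo constants, consider the Hermitian forms

$$Q_j=\kappa'\operatorname{Re}\mathcal E_{w_j}-\operatorname{Im}\mathcal E_{w_j},\qquad j=0,1.$$

The form $Q_0$ is nonnegative, and its kernel consists of the functions that are constant on each cluster. On this kernel $Q_1$ equals the corresponding form of $w$, so it is positive definite there. By compactness of the unit sphere, $sQ_0+Q_1$ is positive definite for large $s$.

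Then $sw_0+w_1$ is a connected circulation on $Y$ with sector constant at most $\kappa'$. This is impossible, since $Y$ contains at least two clusters. ∎

### 4.1 Computing the sectorial ultrametric

The condition $\sigma(w)\le\kappa$ is a linear matrix inequality in $w$. This leads to an efficient algorithm, although a cluster may have no small witness.

**Theorem 2.** *Given a network and rationals $\kappa>0$ and $0<\eta\le1$, one can compute an ultrametric $u$ with*

$$u_X^{\kappa+\eta}\le u\le u_X^\kappa$$

*in time polynomial in the binary length of the input. For Lebesgue-almost every fixed $\kappa$, the ultrametric $u_X^\kappa$ can be computed exactly in polynomial time from the network and the first $O(n^2)$ digits of $\kappa$.*

## 5 Nearly extremal ultrametrics

A random network is *unbiased* if it arises from a fixed network by exchanging $A_X(x,y)$ and $A_X(y,x)$ with probability $1/2$, independently for each pair $\{x,y\}$. The fixed network is arbitrary. No assumption is made on its geometry, degrees or expansion.

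**Theorem 3.** *Let $1/(8\sqrt d)\le\kappa\le1/(4\sqrt d)$, and let $d'\ge C(d+\log n)$ be an integer. For every unbiased network with $n$ nodes, with probability at least $1-1/n$,*

$$u_X^{(d)}(x,y)\ \le\ u_X^\kappa(x,y)\ \le\ u_X^{(d')}(x,y)\qquad\text{for all }x,y\in X.\tag{3}$$

*The first inequality holds for every network.*

By Proposition 1, on the event (3) no $d'$-admissible method joins any pair earlier than $\mathcal H^\kappa$ does. This includes methods of unlimited computational cost, and methods chosen after seeing the network. The output of the algorithm in Theorem 2 also satisfies (3), provided that $\kappa$ and $\kappa+\eta$ both lie in the stated interval.

The proof rests on the following estimate, which says that scattered orientations are rare. An orientation of a multigraph is regarded as a digraph by ignoring repeated links.

**Theorem 4.** *Let $0<\kappa\le1$. A uniformly random orientation of a loopless multigraph with $q\ge2$ nodes and $M$ edges is scattered with probability at most*

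$$\exp\!\big(C_0\,q\,(\kappa^{-2}+\log q)\big)\,(3/4)^M.$$

The terms $\kappa^{-2}$ and $\log q$ are added rather than multiplied, and this is why (3) loses only a constant when $d\ge\log n$. The proof does not construct a circulation. It represents each scattered orientation geometrically and counts the representations. A first consequence is that highly connected graphs form single clusters.

**Proposition 4.** *Let $0<\kappa\le1$ and $\ell\ge C_1(\kappa^{-2}+\log n)$. A uniformly random orientation of an $\ell$-edge-connected graph with at most $n$ nodes is a single $\kappa$-cluster with probability at least $1-n^{-4}$.*

### 5.1 Worst-case networks

The randomness in Theorem 3 cannot be removed by choosing a better algorithm.

**Theorem 5.** *Fix $0<\epsilon<1/2$. Unless P = NP, no polynomial-time algorithm, given any network with $n$ nodes and any integer $d\ge1$, outputs an ultrametric $u$ with*

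$$u_X^{(d)}\le u\le u_X^{(d')},\qquad d'=\lceil d\,n^{1/2-\epsilon}\rceil.$$

In particular, the extremal ultrametric (1) is NP-hard to compute when $d$ is part of the input.

## 6 Alternative random models

### 6.1 Planted communities

We now combine unbiased asymmetry inside communities with systematic asymmetry between them.

**Corollary 1.** *Let $\kappa$ be as in Theorem 3, and let $P$ be a partition of $X$. On each nonsingleton block, fix a spanning $\ell$-edge-connected graph with $\ell\ge C(d+\log n)$, and orient it uniformly at random. With probability at least $1-1/n$, every digraph $G$ that contains these links and has $P$ as a $d$-partition satisfies $\Pi_\kappa(G)=P$.*

*Proof.* By Proposition 4 and a union bound, each oriented graph is a single $\kappa$-cluster with the stated probability. Adding links cannot split a cluster, so $P$ refines $\Pi_\kappa(G)$. By the proof of Proposition 2, $G/P$ is scattered. Hence $\Pi_\kappa(G)$ refines $P$. ∎

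Thus an adversary may inspect the random directions and then add any links inside the communities. It may also add any links between them that follow a sparse one-way pattern. The method needs neither the number of communities nor their sizes.

Both terms in the connectivity requirement are necessary. Suppose that there is one community, and that its graph is $\ell$-regular and $\ell$-edge-connected.

- If $\ell\le2d$, the graph is $d$-sparse, so every $d$-admissible method returns singletons.
- If $\ell\le\frac12\log_2n$, choose at least $n/(\ell+1)$ pairwise nonadjacent nodes. Each is a sink independently, with probability at least $n^{-1/2}$. So a sink exists with high probability, and by Theorem 1 every admissible method isolates it.

Methods that rely on short cycles are much farther from the optimum. For each $t$ there are graphs with no cycle of length at most $t$ and with edge connectivity at least $n^{c}$, where $c=c(t)>0$. They are obtained by applying Lemma 3 below to the graphs of Erdős (1959). Such methods join nothing on any orientation of these graphs.

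### 6.2 Exponential dissimilarities

The last result compares sectorial clustering with the full range of methods in Theorem 1.

**Theorem 6.** *Let the dissimilarities $A_X(x,y)$, $x\neq y$, be independent exponential variables with arbitrary rates $\lambda(x,y)=\lambda(y,x)>0$. Suppose that some admissible method gives height at most $\delta$ with probability at least $1/2$. If $0<\kappa\le1$ and $s\ge C\kappa^{-2}$, then $\mathcal H^\kappa$ gives height at most $s\delta$ with probability at least $1-2^{1-s/8}$.*

Taking $\kappa=1/(4\sqrt d)$, the Sparse Axiom of Value costs at most a factor $O(d)$ in median height, whatever the number of nodes and the rates. By comparison, when all rates equal one, the nonreciprocal height has order $(\log n)/n$ and the reciprocal height has order $\sqrt{(\log n)/n}$.

## 7 Conclusions

The range between reciprocal and nonreciprocal clustering can be read as the range between reversible and arbitrary Markov chains. Bounding irreversibility gives admissible methods that are computed by convex optimization. They respect sparse one-way structure on every input, and they are nearly extremal when the asymmetry is unbiased.

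Three limitations remain. Exact polynomial-time computation was proved for almost every $\kappa$ rather than for all $\kappa$, and it uses the ellipsoid method. The term $\log n$ is necessary in Corollary 1, but we have not shown that it is necessary in Theorem 3. Finally, by Proposition 3, two clusters merge as soon as links run both ways between them, so recovery does not tolerate wrong-way links between communities.

## 8 Appendix: Proofs

We use the following published results.

- *Grothendieck's inequality* (constant below 2; Krivine 1979). For a real matrix $(b_{\alpha\beta})$ and real vectors $\xi_\alpha,\xi'_\beta$ of norm at most one,
$$\sum b_{\alpha\beta}\,\xi_\alpha\cdot\xi'_\beta\le2\max_{s_\alpha,s'_\beta=\pm1}\sum b_{\alpha\beta}s_\alpha s'_\beta.$$
- *The Sauer–Shelah lemma* (Sauer 1972). A subset of $\{\pm1\}^M$ *shatters* a set of coordinates if it realizes every sign pattern on them. If it shatters no set of more than $V$ coordinates, it has at most $\sum_{k\le V}\binom Mk$ elements.
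- *Cut counting* (Karger and Stein 1996). An $\ell$-edge-connected graph on $m$ nodes has at most $m^{2k}$ cuts of size at most $k\ell$, for each integer $k\ge1$.
- *Harris's inequality* (Harris 1960). Increasing functions of independent bits are nonnegatively correlated.
- *Hardness of coloring* (Zuckerman 2007). For every $\epsilon>0$, approximating the chromatic number of a graph on $k$ nodes within a factor $k^{1-\epsilon}$ is NP-hard.

Complex inner products are conjugate-linear in the first argument.

### Proof of Theorem 2

Let $G$ be a digraph on $m\ge2$ nodes. For a link $e$, let $W_e$ be the polytope of circulations with $0\le w\le1$ and $w(e)=1$. Put

$$\tau_e=\min_{w\in W_e}\ \max_{\|f\|=1}\big(\operatorname{Im}\mathcal E_w(f)-\kappa\operatorname{Re}\mathcal E_w(f)\big),$$

with $\tau_e=\infty$ if $W_e$ is empty. Constant functions show that $\tau_e\ge0$. If $G$ is not scattered, then $\tau_e=0$ for a heaviest link of a witnessing circulation. Set

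$$\gamma=\frac{\eta}{7(1+\kappa)m^4},\qquad \varepsilon=\frac{\gamma^{m^2+1}}{m^2}.$$

**Claim 1.** *If $\tau_e\le\varepsilon$, the ends of $e$ share a $(\kappa+\eta)$-cluster.*

*Proof.* Decompose a minimizer into at most $m^2$ weighted simple cycles. Some cycle through $e$ has weight at least $m^{-2}$. For some $a=\gamma^km^{-2}$ with $0\le k\le m^2$, no cycle has weight in $(\gamma a,a)$. Discard the cycles of weight at most $\gamma a$. Let $w'$ be the component of the remaining circulation that contains $e$, and let $Y$ be its node set.

By (S3), a unit cycle has $|\mathcal E(f)|\le2\|f\|^2$. Since $\varepsilon\le\gamma a$, every $f$ supported on $Y$ satisfies

$$\operatorname{Im}\mathcal E_{w'}(f)-\kappa\operatorname{Re}\mathcal E_{w'}(f)\le3(1+\kappa)m^2\gamma a\,\|f\|^2.$$

We may subtract a constant on $Y$ so that $f$ vanishes at one node of $Y$. All links of $w'$ have weight at least $a$. Summing along paths from that node gives $\|f\|^2\le(2m^2/a)\operatorname{Re}\mathcal E_{w'}(f)$. Hence $\sigma(w')\le\kappa+6(1+\kappa)m^4\gamma<\kappa+\eta$. ∎

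The value $\tau_e$ is the minimum, over a bounded rational polytope, of the largest eigenvalue of a Hermitian matrix that is linear in $w$. The ellipsoid method approximates it within $\varepsilon/3$ in polynomial time (Grötschel, Lovász and Schrijver 1988), because $\varepsilon$ has polynomial binary length.

Start with any partition $P$ that refines $\Pi_{\kappa+\eta}(G)$. While some link of $G/P$ has estimated value at most $\varepsilon/2$, merge its ends. By Claim 1 and Proposition 3, $P$ continues to refine $\Pi_{\kappa+\eta}(G)$. At termination all values $\tau_e$ are positive. Thus $G/P$ is scattered, and $\Pi_\kappa(G)$ refines $P$.

Run this procedure on $G_X(\delta)$ for the values $\delta$ of $A_X$ in increasing order, each time starting from the previous partition. The nested partitions define $u$.

For the last statement, note that $\Pi_\kappa(G)$ is monotone in $\kappa$, so it changes at fewer than $n$ parameter values. All digraphs on $n$ labeled nodes together give at most $n2^{n^2}$ such values. By the Borel–Cantelli lemma, for almost every $\kappa$ there is $c>0$ such that, for every $n$, none of these values lies within $c4^{-n^2}$ of $\kappa$. Run the algorithm on a dyadic interval that contains $\kappa$ and has length at most $c4^{-n^2}$. Its two bounds then both equal $u_X^\kappa$. ∎

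### Proof of Theorem 4

We first represent a scattered digraph geometrically. The metric below is the gauge metric of a Heisenberg group (Cygan 1981). Kernels built from this gauge were also used by Lee and Naor (2006).

**Lemma 1.** *Let $G$ be a scattered digraph on a set $X$ of $q$ nodes, and let $\kappa\le1$. There are a metric $\rho$ on $X$ and, for every $r>0$, unit vectors $\psi^r_x\in\mathbb C^q$ with the following properties. For $x\ne y$ and $\theta=\rho(x,y)^2/r^2$,*

$$1-\theta\le\operatorname{Re}\langle\psi_x^r,\psi_y^r\rangle\le1/\theta.\tag{4}$$

*If $(x,y)$ is a link, then also*

$$\operatorname{Im}\langle\psi_x^r,\psi_y^r\rangle\ge\frac{\kappa\,\theta}{4(1+\theta)^2}.\tag{5}$$

*Proof.* Assign to each node a real number $h_x$ and a complex vector $z_x$, all vectors having the same finite dimension. Consider the quantities

$$h_y-h_x+\operatorname{Im}\langle z_x,z_y\rangle-\tfrac\kappa4\|z_x-z_y\|^2,\tag{6}$$

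indexed by the links $(x,y)$. By scaling and taking direct sums, the lists obtainable in this way form a convex cone.

Suppose that this cone misses the open positive orthant. Separation gives a nonzero $w\ge0$ such that the $w$-weighted sum of (6) is never positive. Taking $z=0$ shows that $w$ is a circulation. Taking $h=0$ and scalar $z$ gives $\sigma(w)\le\kappa/2$, by (2). A component of $w$ then contradicts the assumption that $G$ is scattered.

We may therefore make (6) positive on every link. After a small perturbation, the $z_x$ are distinct. Define

$$L(x,y)=\tfrac12\|z_x-z_y\|^2-i\big(h_y-h_x+\operatorname{Im}\langle z_x,z_y\rangle\big),\qquad\rho=|L|^{1/2}.$$

Expansion gives

$$L(x,y)=L(x,v)+L(v,y)-\langle z_x-z_v,z_y-z_v\rangle.$$

The last term has modulus at most $2\rho(x,v)\rho(v,y)$, so $\rho$ is a metric.

For $s\ge0$ we have $e^{-sL(x,y)}=\overline{a_x}\,a_y\,e^{s\langle z_x,z_y\rangle}$, where $a_x=e^{-s\|z_x\|^2/2+ish_x}$. This matrix is positive semidefinite by the Schur product theorem. Hence so is

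$$\int_0^\infty e^{-s}e^{-sL(x,y)/r^2}\,ds=\frac1{1+\zeta},\qquad\zeta=L(x,y)/r^2.$$

Its diagonal entries equal one, so it is the Gram matrix of unit vectors $\psi^r_x$.

Since $\operatorname{Re}\zeta\ge0$ and $|\zeta|=\theta$, we have $|1+\zeta|\ge\max(1,\theta)$. This gives (4). On a link, positivity of (6) gives $-\operatorname{Im}\zeta>\frac\kappa2\operatorname{Re}\zeta$, and hence $-\operatorname{Im}\zeta\ge\kappa\theta/4$. Dividing by $|1+\zeta|^2\le(1+\theta)^2$ gives (5). ∎

We now attach a short combinatorial *skeleton* to each scattered orientation. The idea of describing a metric by a compressed hierarchy of nets follows Indyk and Wagner (2017).

*Nets.* Choose nested sets $Z_j\subseteq X$ for $j\in\mathbb Z$. Let $Z_j=X$ when $2^j$ is below the least positive distance. Thereafter let $Z_{j+1}$ be a maximal subset of $Z_j$ whose mutual distances exceed $2^{j+1}$.

Exactly one node, the root, lies in every $Z_j$. Each $v\in Z_j\setminus Z_{j+1}$ receives a parent $p(v)\in Z_{j+1}$ with $\rho(v,p(v))\le2^{j+1}$. The *ancestors* of $x$ are $x,p(x),p(p(x)),\dots$. The first ancestor of $x$ that lies in $Z_j$ is at distance less than $2^{j+1}$ from $x$.

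Let $S_j$ consist of the nodes of $Z_j$ that are within $12\cdot2^j$ of another node of $Z_j$. Each node of $S_j\cap Z_{j+5}$ has such a neighbor outside $Z_{j+5}$. Different nodes of $S_j\cap Z_{j+5}$ have different neighbors, because $24<32$. Thus $|S_j|\le2|Z_j\setminus Z_{j+5}|$, and

$$\sum_j|S_j|\le10q.\tag{7}$$

List the indices with $S_j\ne\emptyset$ as $j_1<\dots<j_T$. Since $Z_j\setminus Z_{j+1}\subseteq S_j$, every node other than the root lies in $Z_{j_t}\setminus Z_{j_t+1}$ for a unique $t$. Call this $t$ its *rank*, and give the root rank $T+1$. Ranks increase strictly along ancestors. Let $\pi_t(x)$ be the first ancestor of $x$ of rank at least $t$, which is its first ancestor in $Z_{j_t}$. Write $\psi_{t,x}$ for $\psi_x^r$ with $r=24\cdot2^{j_t}$.

*Codes.* For each $t$, we give each node of $S_{j_t}$ a string of $b=\lceil160\log q\rceil$ bits. Call two distinct nodes of $S_{j_t}$ *$t$-close* if their strings differ in fewer than $b/3$ places. The strings can be chosen so that

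$$\rho(v,v')\le12\cdot2^{j_t}\ \Longrightarrow\ v,v'\text{ are $t$-close}\ \Longrightarrow\ \rho(v,v')<48\cdot2^{j_t}.\tag{8}$$

To see this, record on which side of each of $b$ random real hyperplanes the vector $\psi_{t,v}$ falls, as in Goemans and Williamson (1995). By (4), a hyperplane separates a pair at distance at most $12\cdot2^{j_t}$ with probability at most $\arccos(3/4)/\pi<0.24$. It separates a pair at distance at least $48\cdot2^{j_t}$ with probability at least $\arccos(1/4)/\pi>0.419$. By Hoeffding's inequality, each pair violates (8) with probability at most $e^{-2(0.08)^2b}<q^{-2}$. A valid choice therefore exists.

The skeleton consists of $T$, the ranks, the parents, and the triples $(t,v,\text{string})$ with $v\in S_{j_t}$. By (7), there are at most $\exp(O(q\log q))$ skeletons.

*The scale of a pair.* For $x\ne y$, let $t(x,y)$ be the least $t$ for which $\pi_t(x)$ and $\pi_t(y)$ are $t$-close. It depends only on the skeleton.

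To see that it exists, choose $j$ with $4\cdot2^j<\rho(x,y)\le8\cdot2^j$. The first ancestors of $x$ and $y$ in $Z_j$ are distinct and within $12\cdot2^j$ of each other. They therefore lie in $S_j$, and are close by (8). For $t=t(x,y)$, minimality and (8) now give

$$4\cdot2^{j_t}<\rho(x,y)<52\cdot2^{j_t}.$$

The corresponding $\theta$ lies in $(1/36,5)$. By (5), every link $(x,y)$ satisfies

$$\operatorname{Im}\langle\psi_{t,x},\psi_{t,y}\rangle\ge\kappa/160,\qquad t=t(x,y).\tag{9}$$

**Claim 2.** *The scattered orientations with a given skeleton shatter no set of more than $7680^2q/\kappa^2$ edges.*

*Proof.* We expand the vectors in (9) along ancestors. We then use Grothendieck's inequality in the way that Srebro and Shraibman (2005) do for a single scale.

For an ordered pair $(x,y)$ with $t=t(x,y)$, define labels as follows. Let $\alpha_0(x,y)=(t,\pi_t(x))$. For $k\ge1$, let $\alpha_k(x,y)$ be the ancestor of $x$ of rank $t-k$, or a blank symbol if there is none. The labels depend only on the skeleton. For each $k$ they take at most $10q$ values, by (7).

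Attach vectors to the labels. Put $\xi_0(t,v)=\psi_{t,v}$. For $k\ge1$ and a node $v$ of rank $t'\le T-k$, put

$$\xi_k(v)=2^k\big(\psi_{t'+k,\,v}-\psi_{t'+k,\,p(v)}\big).$$

In all other cases let $\xi_k=0$. By (4), $\|\psi_v^r-\psi_{p(v)}^r\|\le\sqrt2\,\rho(v,p(v))/r$. Since $j_{t'+k}\ge j_{t'}+k$, all the vectors $\xi_k$ have norm at most one. Telescoping gives

$$\psi_{t(x,y),\,x}=\sum_{k\ge0}2^{-k}\,\xi_k\big(\alpha_k(x,y)\big).\tag{10}$$

Suppose that $N$ edges $\{x_e,y_e\}$ are shattered. For each $\varepsilon\in\{\pm1\}^N$, choose an orientation with this skeleton in which $e$ points from $x_e$ to $y_e$ exactly when $\varepsilon_e=1$. The vectors depend on this orientation, but the labels do not.

Sum (9) over the $N$ edges and substitute (10). Apply Grothendieck's inequality for each pair $k,k'$, using $\operatorname{Im}\langle\xi,\xi'\rangle=\operatorname{Re}\langle i\xi,\xi'\rangle$. This gives

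$$\frac{\kappa N}{160}\le2\sum_{k,k'\ge0}2^{-k-k'}\max_{s,s'}\sum_e\varepsilon_e\,s\big(\alpha_k(x_e,y_e)\big)\,s'\big(\alpha_{k'}(y_e,x_e)\big),$$

where $s$ and $s'$ assign signs to labels.

Now average over uniform $\varepsilon$. Each maximum ranges over at most $2^{20q}$ sums of $N$ independent signs. Its mean is therefore at most $\sqrt{2N\log2^{20q}}\le6\sqrt{qN}$. Hence $\kappa N/160\le48\sqrt{qN}$, which proves the claim. ∎

Let $V=\lfloor7680^2q/\kappa^2\rfloor$. By the Sauer–Shelah lemma, the number of scattered orientations with a given skeleton is at most

$$\sum_{k\le V}\binom Mk\le2^V\sum_k\binom Mk2^{-k}=2^V(3/2)^M.$$

Multiplying by the number of skeletons and dividing by $2^M$ proves the theorem. ∎

### Proof of Proposition 4

Let $\mu$ assign nonnegative weights to unordered pairs of nodes. Write $\mu(P)$ for the total weight of the pairs separated by a partition $P$, and $\mu(\partial B)$ for that of the pairs with exactly one end in $B$. Fix a node $x_0$. Sums over $B$ range over the nonempty sets that avoid $x_0$.

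**Lemma 2.** *Summing over all partitions, including the one with a single block,*

$$\sum_Pe^{-2\mu(P)}\le\exp\Big(\sum_Be^{-\mu(\partial B)}\Big).$$

*Proof.* A partition is determined by its blocks that avoid $x_0$. Their boundary weights sum to at most $2\mu(P)$. The left side is therefore at most $\prod_B(1+e^{-\mu(\partial B)})$. ∎

Fix a partition $P$ of the given graph into $q\ge2$ blocks. It cuts $M(P)\ge\ell q/2$ edges. If $P$ is the partition into $\kappa$-clusters, then the quotient is scattered, by Proposition 3. For large $C_1$, Theorem 4 bounds the probability of this event by $e^{-M(P)/4}$.

Group the cuts by size, with $k\ell\le|\partial B|<(k+1)\ell$. Cut counting gives, for large $C_1$,

$$\sum_Be^{-|\partial B|/8}\le\sum_{k\ge1}n^{2(k+1)}e^{-k\ell/8}\le2n^{-6}.$$

Apply Lemma 2 with weight $1/8$ on each edge. The probability of having more than one cluster is at most $\exp(2n^{-6})-1\le n^{-4}$. ∎

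### Proof of Theorem 3

The first inequality follows from Propositions 1 and 2. For the second we need a standard fact.

**Lemma 3.** *A graph with $k$ nodes and more than $\ell(k-1)$ edges contains an $\ell$-edge-connected subgraph with at least two nodes.*

*Proof.* Take a smallest nonempty set of nodes that satisfies the same inequality. It has at least two nodes. If a cut with fewer than $\ell$ edges split it into parts of sizes $k_1$ and $k_2$, it would span fewer than $\ell(k_1-1)+\ell(k_2-1)+\ell$ edges. This contradicts its choice. ∎

The set of values of $A_X$ does not depend on the random exchanges. Fix a positive value $\delta$, and write $G=G_X(\delta)$. Call a pair an *edge* if exactly one of its two dissimilarities is at most $\delta$. The edges and the two-way pairs are deterministic. The directions of the edges are independent and uniform.

We reveal these directions gradually. We maintain a partition $P$, and we group the edges between different blocks into *bundles*. Both are determined by what has been revealed, and three properties hold throughout.

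1. $P$ refines $\Pi_\kappa(G)$.
2. All edges of a bundle join the same two blocks and point the same way.
3. Conditionally on what has been revealed, the directions of the bundles are independent and uniform.

Initially $P$ is the reciprocal partition, and each edge between blocks is its own bundle. Repeat the following steps, giving priority to (a).

*(a)* If two bundles join the same two blocks, reveal only whether their directions agree. If they agree, unite the bundles. Their common direction remains uniform and independent of the others. If they disagree, $G/P$ has a two-way link. In that case merge the two blocks, which preserves property 1 by Proposition 3.

*(b)* Otherwise the bundles form a simple graph on the blocks. If it has a $d'$-edge-connected subgraph with at least two nodes, reveal the directions in one such subgraph. Since $\kappa^{-2}\le64d$, Proposition 4 applies for large $C$. With conditional probability at least $1-n^{-4}$, the subgraph is a single $\kappa$-cluster. If it is, merge its blocks, again using Proposition 3. If it is not, declare failure.

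After a merge, discard the bundles that have become internal. No further information about the remaining bundles has been revealed, so properties 2 and 3 persist. Each step reduces the number of bundles, and step (b) occurs fewer than $n$ times. Failure therefore has probability at most $n^{-3}$.

If the process ends without failure, any two blocks are joined by at most one bundle, so $G/P$ is one-way. By Lemma 3 it is also $d'$-sparse. Thus $P$ is a $d'$-partition that refines $\Pi_\kappa(G)$.

With probability at least $1-1/n$, such a partition exists for each of the fewer than $n^2$ positive values of $A_X$. Given $x\ne y$, take $\delta=u_X^{(d')}(x,y)$, which is one of these values. By (1), the corresponding $P$ does not separate $x$ from $y$. Hence $u_X^\kappa(x,y)\le\delta$. ∎

### Proof of Theorem 5

Let $F$ be a graph with $k$ nodes and chromatic number $\chi$. Take two copies of $F$, with node sets $U$ and $U'$, and two further nodes $x$ and $y$. Create the following links:

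- a link from each of $x,y$ to every node of $U\cup U'$;
- a link from every node of $U$ to every node of $U'$;
- for each edge $e=\{a,b\}$ of either copy, with its ends in a fixed order, a new node $g_e$ and the links $(a,g_e)$, $(g_e,b)$, $(g_e,x)$, $(g_e,y)$.

Give these links dissimilarity 1, and all other ordered pairs of distinct nodes dissimilarity 2. The network has $n=O(k^2)$ nodes.

Partition each of $U$ and $U'$ into $\chi$ color classes, and leave the other nodes as singletons. The quotient is one-way. Assign to each $g_e$ its four links. Assign to each class its links from $x$ and $y$, and to each class of $U$ its links to $U'$. No block receives more than $\chi+4$ links. Hence a $(\chi+4)$-partition separates $x$ from $y$.

Conversely, let a $d'$-partition separate $x$ from $y$. Suppose that both ends of an edge $e$ lie in one block. Because the quotient is one-way, this block must contain $g_e$, and then both $x$ and $y$. This is a contradiction. So the blocks properly color each copy, and at least $\chi$ blocks meet each of $U$ and $U'$.

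At most one block meets both $U$ and $U'$, since two such blocks would be linked in both directions. Choosing $\chi$ blocks for each copy therefore gives at most $2\chi$ blocks that span at least $\chi^2-1$ links. It follows that $\chi\le2d'+1$.

Run the supposed algorithm for $d=1,2,\dots$ until its output has $u(x,y)>1$. By the first argument, this happens for some $d\le\chi+4$. By the second, the corresponding $d'$ satisfies

$$\chi\le2d'+1=O(\chi\,k^{1-2\epsilon}).$$

For large $k$ this approximates $\chi$ within a factor $k^{1-\epsilon}$, so P = NP. ∎

### Proof of Theorem 6

Give the pair $\{x,y\}$ weight $\mu=2\delta\lambda(x,y)$. For $j=1,2$, let $\mathbb P_j$ be the law of the random undirected graph that contains each pair independently with probability $1-e^{-j\mu}$. The undirected graph underlying $G_X(\delta)$ has law $\mathbb P_1$. By Theorem 1 and the hypothesis, it is connected with probability at least $1/2$. In particular, every cut has weight at least $\log2$.

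**Claim 3.** $\sum_Be^{-2\mu(\partial B)}\le1$.

*Proof.* This is an instance of the comparison between random-cluster and product measures (Grimmett 2006, Chapter 3). For a graph $F$ with $c(F)$ components, put $g(F)=2^{c(F)}\,\mathbb P_2(F)/\mathbb P_1(F)$. Adding an edge multiplies the ratio of probabilities by $e^\mu+1\ge2$, and lowers $c$ by at most one. Thus $g$ is increasing. Harris's inequality gives

$$2\ge\mathbb E_1[g\,\mathbf 1_{\rm connected}]\ge\tfrac12\,\mathbb E_1[g]=\mathbb E_2[2^{c-1}].$$

Exactly $2^{c-1}-1$ of the sets $B$ have no edge leaving them. Taking expectations proves the claim. ∎

Lemma 2 now gives $\sum_Pe^{-4\mu(P)}\le e$.

Let $P$ have $q\ge2$ blocks. Summing the cut weights of its blocks gives $2\mu(P)\ge q\log2$. Applying Claim 3 and convexity to the $q-1$ blocks that avoid $x_0$ gives $4\mu(P)\ge(q-1)\log(q-1)$. Consequently

$$\mu(P)\ge\log2,\qquad q\le3\mu(P),\qquad q\log q\le10\mu(P).$$

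Realize each dissimilarity as the first arrival of a Poisson process. The arrivals up to time $s\delta$ form a multigraph with independent uniform directions, and its digraph is $G_X(s\delta)$. The number $M$ of edges cut by $P$ is Poisson with mean $s\mu(P)$, so $\mathbb E(3/4)^M=e^{-s\mu(P)/4}$.

By Proposition 3 and Theorem 4, the probability that $\Pi_\kappa(G_X(s\delta))=P$ is at most

$$\exp\big((13C_0\kappa^{-2}-s/4)\,\mu(P)\big)\le2^{-s/8}e^{-4\mu(P)}$$

for large $C$. Summing over the partitions with at least two blocks bounds the failure probability by $(e-1)2^{-s/8}<2^{1-s/8}$. ∎
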